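\documentclass[aps,preprint]{revtex4}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{pf}{\par\noindent{\it Proof.} }{\hfill$\square$\par\medskip}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\trc}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Bounds on the acceleration effect of reciprocally coupled oscillator systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Coupling can change the mean rotation speed of a population of phase
oscillators. We determine how large this change can be in a reciprocal
network of any size and structure. For every smooth coupling function that is
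not even, we give the optimal upper and lower bounds, per unit of mean coupling
strength, that hold for almost every initial state. For the frustrated model of
Aonishi, Kurata and Okada, with Hermitian couplings and phase bias
$0<\beta<\pi/2$, the shift equals $\tan\beta$ times the contraction rate of
phase space per oscillator. It is therefore almost surely nonnegative. We then
consider glass oscillators, whose couplings contain a Hermitian Gaussian part
of variance $\nu^2/N$, under phase noise of intensity $D>0$. We prove an
explicit positive lower bound on the shift that is independent of the number
$N$ of oscillators and needs no ansatz for the stationary state. For purely
Gaussian couplings and a square-integrable frequency density $g$, the shift at
large $N$ is at least $(\pi/2-o(1))\nu^2\sin2\beta\int g^2$ when
$\nu^4\ll D\ll1$, and the constant $\pi/2$ is optimal. The proof realizes an
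Onsager reaction term by a low-rank change of the couplings. A positive bound
uniform in $N$ at $D=0$ is left open.
\end{abstract}

\maketitle

\section{Introduction}

Interacting oscillators often rotate faster, or more slowly, than they would
in isolation. This acceleration (deceleration) effect occurs in neuron models
\cite{meunier,hansel}, in the mean field model of Sakaguchi and Kuramoto
\cite{SK}, and in heterogeneous lattices \cite{BT}. Aonishi, Kurata and Okada
(AKO) \cite{AKO} traced it to the curvature of the isochrons, which produces a
phase bias $\beta$. They also found that frustration contributes to it through
the {\it Onsager reaction term} (ORT). Their analysis covers a locked pair and,
by a self-consistent approximation, the retrieval states of an associative
memory. For spurious (glass) states they give simulations only. In this paper
we ask what can be proved about the effect when the state of the system is
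unknown.

We first treat arbitrary reciprocal networks with an arbitrary smooth coupling
function that is not even. Theorem~\ref{t:range} gives the exact range of the
mean frequency shift. The upper and lower limits hold for almost every initial
state, whether the motion is locked or chaotic, and every value strictly
between them is realized by a stable state of identical oscillators. For the
AKO model with Hermitian couplings the shift is proportional to the contraction
rate of phase space, and this fixes its sign.

We next turn to the size of the shift for glass oscillators, which is the main
part of the paper. Here we assume that the couplings have a Hermitian Gaussian
component and that the phases are subject to noise of intensity $D>0$.
Theorem~\ref{t:glass} gives an explicit lower bound for large $N$ at every
coupling strength, for frequencies of bounded variance. The long-time limit is
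taken before $N\to\infty$. The bound decreases only as $D^{1/3}$ when $D\to0$.
Theorem~\ref{t:weak} gives a lower bound with the optimal constant for weak,
purely Gaussian couplings. Its leading term does not depend on $D$.

The proof starts from an observation of AKO: a self-interaction can be absorbed
into the frequency. We show that a self-interaction can be imitated by a
low-rank change of the couplings. This change is nearly invisible in the
trajectory, but it alters the contraction rate. A comparison with the
time-reversed motion shows that this is possible only if the mean contraction
rate is large.

Several ingredients are known. Nonnegativity of the mean contraction rate is
the principle of Ruelle \cite{ruelle}, and its expression for a diffusion as a
Fisher information is standard \cite{DN}. Hanai \cite{hanai} noted that
symmetric networks with $\beta=\pi/2$ preserve volume. The contraction rate of
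the uniform Kuramoto model is used as an entropy in Ref.~\cite{finite}. Our
time reversal is among those studied by Chetrite and Gaw\c{e}dzki \cite{CG},
and the combination of Girsanov's formula with Gaussian couplings goes back to
Ben Arous and Guionnet \cite{BG}. The mean frequency of uniformly coupled
populations was computed in Ref.~\cite{petkoski}. Glass oscillators
\cite{daido} have been studied by dynamical mean field theory \cite{SR,PRE} and
through a solvable variant \cite{ikeda}. We know of no earlier sharp range for
general networks, and of no rigorous lower bound uniform in $N$ for the
acceleration of the glass.

\section{Phase equation}

We consider $N$ phases on the torus, governed by
\begin{equation}
d\phi_i=F_i(\phi)\,dt+\sqrt{2D}\,dW_i,\qquad
F_i=\omega_i+\sum_{j(\ne i)}J_{ij}\,\Gamma(\phi_j-\phi_i+\beta_{ij}).
\label{e:model}
\end{equation}
The coupling function $\Gamma$ is smooth and $2\pi$-periodic, the $W_i$ are
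independent Wiener processes, and $D\ge0$. The network is {\it reciprocal} if
$J_{ij}=J_{ji}\ge0$ and $\beta_{ij}=-\beta_{ji}$. Its mean coupling strength is
$\bar J=N^{-1}\sum_{i\ne j}J_{ij}$. With the phases lifted to the real line, we
measure the acceleration by
\begin{equation}
A_t=\frac1{Nt}\sum_i\big(\phi_i(t)-\phi_i(0)-\omega_it\big).
\end{equation}
In a fully locked state, $A_t$ is the common frequency minus the mean natural
frequency. In a partially locked state it averages over all oscillators, so it
differs in general from the shift of the locked cluster \cite{petkoski}. It
remains meaningful when there is no cluster.

The accumulated contraction of phase space is
\begin{equation}
S_t=-\int_0^t\dv F(\phi(t'))\,dt' .
\end{equation}
We recall why
\begin{equation}
\liminf_{t\to\infty}S_t/t\ge0. \label{e:ruelle}
\end{equation}
If $D=0$, then $e^{-S_t}$ is the Jacobian of a diffeomorphism of the torus, so
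its average over initial states is $1$. The set where $S_n\le-2\log n$ thus has
normalized measure at most $n^{-2}$. Since $\dv F$ is bounded, the
Borel--Cantelli lemma gives Eq.~(\ref{e:ruelle}) for almost every initial state.

If $D>0$, the process is ergodic. It has a unique smooth positive stationary
density $\rho$ with respect to normalized Lebesgue measure, and we write
$\langle\cdot\rangle$ for the average over $\rho$. Multiplying
$D\Delta\rho=\dv(F\rho)$ by $\log\rho$ and integrating gives
\begin{equation}
\lim_{t\to\infty}\frac{S_t}t=-\langle\dv F\rangle
=D\int\frac{|\nabla\rho|^2}{\rho}\qquad\mbox{almost surely}. \label{e:fisher}
\end{equation}
In this case $A=\lim A_t$ exists almost surely and does not depend on the
initial state.

\section{Acceleration effect in reciprocal networks}

Write $\Gamma=\Gamma_e+\Gamma_o$, with $\Gamma_e$ even and $\Gamma_o$ odd, and
define
\begin{equation}
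a_-=\sup_{\kappa\ge0}\min_\eta\big[\Gamma_e(\eta)-\kappa\Gamma_o'(\eta)\big],
\qquad
a_+=\inf_{\kappa\ge0}\max_\eta\big[\Gamma_e(\eta)+\kappa\Gamma_o'(\eta)\big].
\end{equation}

\begin{theorem}\label{t:range}
(a) For every reciprocal network and all natural frequencies,
\[
a_-\bar J\le\liminf_{t\to\infty}A_t\le\limsup_{t\to\infty}A_t\le a_+\bar J .
\]
This holds for almost every initial state if $D=0$, and almost surely if $D>0$.

(b) Suppose that $\Gamma_o\not\equiv0$ and $D=0$. For every $a\in(a_-,a_+)$
there is a reciprocal network of identical oscillators, with $\bar J=1$, that
has a locked state with $A_t=a$. This state is exponentially stable modulo
uniform rotation.
\end{theorem}

\begin{pf}
(a) The arguments $\eta_{ij}=\phi_j-\phi_i+\beta_{ij}$ are antisymmetric.
Pairing $(i,j)$ with $(j,i)$, we find
\begin{equation}
\sum_i(F_i-\omega_i)=\sum_{i\ne j}J_{ij}\Gamma_e(\eta_{ij}),\qquad
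-\dv F=\sum_{i\ne j}J_{ij}\Gamma_o'(\eta_{ij}). \label{e:pair}
\end{equation}
Hence $A_t+\kappa S_t/(Nt)\le\bar J\max(\Gamma_e+\kappa\Gamma_o')+o(1)$, where
the last term comes from $W_i(t)/t$. Equation~(\ref{e:ruelle}) gives the upper
bound. The lower bound follows in the same way from $A_t-\kappa S_t/(Nt)$.

(b) Let $\mathcal C$ be the convex hull of the plane curve
$(\Gamma_o'(\eta),\Gamma_e(\eta))$. By the minimax theorem, $a_-$ and $a_+$ are
the least and greatest values of $y$ on $\{(x,y)\in\mathcal C:x\ge0\}$. The set
$\mathcal C$ contains a point with $x>0$, because $\Gamma_o'$ has mean zero and
does not vanish identically. By convexity it contains a point $(x,a)$ with
$x>0$. Carath\'eodory's theorem gives
\[
(x,a)=\sum_{k=0}^2p_k\big(\Gamma_o'(\eta_k),\Gamma_e(\eta_k)\big),
\qquad p_k\ge0,\quad\sum_kp_k=1 .
\]

Take a prime $N\equiv7\pmod{12}$ and a primitive root modulo $N$. Let
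$C_0,\dots,C_5$ be the classes of nonzero residues according to their discrete
logarithm modulo $6$. Since $(N-1)/2\equiv3\pmod6$, we have $C_{k+3}=-C_k$. For
$k=0,1,2$ and $j-i\in\pm C_k$, put
\[
J_{ij}=\frac{3p_k}{N-1},\qquad\beta_{ij}=\pm\eta_k .
\]
This network is reciprocal and has $\bar J=1$. With $\omega_i=0$, the motion
$\phi_i=at$ solves Eq.~(\ref{e:model}).

The Jacobi matrix of this state is circulant, with eigenvalues
\[
\lambda_q=-x+\sum_{\ell\ne0}J_{0\ell}\,\Gamma'(\beta_{0\ell})\,
e^{2\pi\ii q\ell/N}.
\]
The eigenvalue $\lambda_0=0$ belongs to uniform rotation. For $q\ne0$, the sum
of $e^{2\pi\ii q\ell/N}$ over one class is an average of six Gauss sums with
unimodular coefficients, so its modulus is at most $\sqrt N$. Thus
$\lambda_q=-x+O(N^{-1/2})$ uniformly in $q\ne0$, and the state is stable for
large $N$.
\end{pf}

For the diffusively coupled curved isochron clocks of Ref.~\cite{AKO},
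\[
\Gamma(\eta)=\frac{\sin(\eta+\beta)-\sin\beta}{\cos\beta},\qquad|\beta|<\pi/2 .
\]
Here $\Gamma_o'=\cos\eta$ and $\Gamma_e=-\tan\beta\,(1-\cos\eta)$. The shift
therefore lies between $0$ and $-\bar J\tan\beta$, which is half the range of
$\bar J\Gamma_e$. A pair at the edge of locking already approaches this limit,
so no reciprocal network does better than the pair.

Identical clocks also approach the limit, without any $\beta_{ij}$. On a ring
with $J_{i,i\pm1}=1/2$, the twisted state with phase step $\eta=2\pi m/N$ has
$A_t=\Gamma_e(\eta)$ and $\re\lambda_q=-\cos\eta\,(1-\cos(2\pi q/N))$. It is
stable for $0\le\eta<\pi/2$.

The theorem also identifies the coupling functions for which the effect has a
definite sign.

\begin{corollary}
Let $\Gamma$ have mean zero, let $\Gamma_o\not\equiv0$, and let $D=0$. Then
$\liminf A_t\ge0$ holds for almost every initial state of every reciprocal
network if and only if $\Gamma_e=\kappa\Gamma_o'$ for some $\kappa\ge0$.
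\end{corollary}

\begin{pf}
Since $(0,0)\in\mathcal C$, we have $a_-\le0\le a_+$. By
Theorem~\ref{t:range}, the stated property is equivalent to $a_-=0$. The
supremum defining $a_-$ is attained, because the minimum tends to $-\infty$ as
$\kappa\to\infty$. Thus $a_-=0$ means that $\Gamma_e-\kappa\Gamma_o'\ge0$ for
some $\kappa\ge0$. A nonnegative continuous function of mean zero vanishes.
\end{pf}

\section{Frustrated systems with a phase bias}

From now on $\Gamma(\eta)=\sin(\eta+\beta)$ with $0<\beta<\pi/2$. A negative
bias is obtained by reflecting the phases. Put $s_i=e^{\ii\phi_i}$ and
$K_{ij}=J_{ij}e^{\ii\beta_{ij}}$, with $K_{ii}=0$. Reciprocity means that $K$
is Hermitian, as it is for the Hebb rule with symmetric dilution in
Ref.~\cite{AKO}. We have
\begin{equation}
F_i=\omega_i+\im(e^{\ii\beta}z^K_i),\qquad z_i^K=\bar s_i\,(Ks)_i .
\end{equation}
With $H=s^*Ks$, Eq.~(\ref{e:pair}) becomes
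\begin{equation}
\sum_i(F_i-\omega_i)=H\sin\beta,\qquad-\dv F=H\cos\beta. \label{e:H}
\end{equation}
For $D=0$ this gives the exact relation
\begin{equation}
A_t=\tan\beta\;\frac{S_t}{Nt}.
\end{equation}
The rotation speeds thus measure the contraction of phase space, and
$[a_-,a_+]=[0,\sin\beta]$. In particular, no set of initial states of positive
measure leads to a decelerated state, whether it is a memory or a spurious
state.

Reciprocity is essential here. On the directed ring
$\dot\phi_i=\sin(\phi_{i+1}-\phi_i+\beta)$, a twisted state is stable if
$\cos(\eta+\beta)>0$. Its shift $\sin(\eta+\beta)$ can be arbitrarily close to
$-1$.

The lower limit $0$ is attained. For two reciprocally coupled oscillators, the
phase difference obeys $\dot\psi=\omega_2-\omega_1-2J\cos\beta\sin\psi$. If
they do not lock, the time average of $\cos\psi$ is exactly zero. A positive
lower bound therefore needs a further argument.

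Let $D>0$ and put $u=\langle H\rangle/N$, so that
\begin{equation}
A=u\sin\beta,\qquad0\le u\le\|K\|,
\end{equation}
where $\|K\|$ is the operator norm. We use two standard inequalities. The
first is the logarithmic Sobolev inequality
$\int\rho\log\rho\le\frac12\int|\nabla\rho|^2/\rho$, which holds on the circle
\cite{weissler} and hence on the torus. With Eq.~(\ref{e:fisher}) it gives
\begin{equation}
\int\rho\log\rho\le\frac{Nu}{2D}. \label{e:entropy}
\end{equation}
The second is Marton's inequality \cite{marton}. A law with relative entropy
$k$ with respect to a product of $N$ measures can be coupled to that product so
that the expected number of unequal coordinates is at most $\sqrt{Nk/2}$.

\begin{proposition}\label{p:any}
For $D>0$ and every Hermitian $K$ with zero diagonal,
\[
|u-u_0|\le\frac{9\|K\|^2}{D}\Big(\frac uD\Big)^{1/8},\qquad
u_0=\frac{\cos\beta}N\sum_{i\ne j}
\frac{2D\,|K_{ij}|^2}{4D^2+(\omega_i-\omega_j)^2}.
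\]
\end{proposition}

\begin{pf}
Let $U_t=\operatorname{diag}(e^{\ii\omega_jt})$ and
$M=\int_0^\infty e^{-2Dt}U_t^*KU_t\,dt$. Then $M$ is Hermitian,
$\|M\|\le\|K\|/(2D)$, and $(\omega\cdot\nabla+D\Delta)\,s^*Ms=-H$. Since
$\partial_i(s^*Ms)=2\im z_i^M$, stationarity gives
\begin{equation}
Nu=\Big\langle2\sum_i\im(e^{\ii\beta}z_i^K)\,\im z_i^M\Big\rangle .
\label{e:M}
\end{equation}
For independent uniform phases the average on the right would be
$\cos\beta\,\trc(KM)=Nu_0$.

Couple a stationary state $s$ to a uniform state $s'$ by Marton's inequality.
By Eq.~(\ref{e:entropy}), the expected fraction $f$ of unequal coordinates is
at most $(u/D)^{1/2}$. We have
\[
|z^M(s)-z^M(s')|^2\le2\|M\|^2|s-s'|^2+8\sum_{i:\,s_i\ne s_i'}|(Ms')_i|^2 .
\]
Also $\EE|s-s'|^2\le4fN$ and $\EE|(Ms')_i|^4\le2\|M\|^4$. By the
Cauchy--Schwarz inequality, the right side has mean at most
$20\sqrt f\,N\|M\|^2$. The same estimate holds with $K$ in place of $M$.
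Replacing $s$ by $s'$ in the two factors of Eq.~(\ref{e:M}), one at a time,
changes the average by at most $4\sqrt{20}\,f^{1/4}N\|K\|\|M\|$. This gives the
claim.
\end{pf}

For $K\ne0$ it follows that
$u\ge\min\{u_0/2,\;D\,[u_0D/(18\|K\|^2)]^8\}$. The acceleration therefore
survives the limit $N\to\infty$ whenever $\|K\|$ stays bounded and $u_0$ stays
away from zero. This estimate compares the stationary state with the uniform
one, and it is very poor at weak noise. In the next section we avoid that
comparison.

\section{Lower bounds for glass oscillators}

We take
\begin{equation}
K=K^0+\delta n . \label{e:K}
\end{equation}
The matrix $K^0$ is a given Hermitian matrix with zero diagonal, such as a
uniform or Hebbian coupling matrix. The matrix $\delta n$ is Hermitian with
zero diagonal. Its entries above the diagonal are independent circular complex
Gaussians with $\EE|\delta n_{ij}|^2=\nu^2/N$, where $\nu>0$. This is the
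symmetric coupling noise of Ref.~\cite{AKO}, whose $\nu^2$ is half of ours. We
use the standard fact that $\|\delta n\|\to2\nu$ in probability \cite{AGZ}.
The natural frequencies are given, and probabilities refer to $\delta n$.

\begin{theorem}\label{t:glass}
Fix $D>0$, $\nu>0$ and $0<\beta<\pi/2$. Suppose that the empirical variance of
$\omega_1,\dots,\omega_N$ is at most $\sigma^2$ for every $N$, and let
$B>\sup_N\|K^0\|+2\nu$. With probability tending to one as $N\to\infty$,
\begin{equation}
A\ge\frac{\nu^2\sin2\beta}{10L},\qquad
L=\sigma+B+4D+\left(\frac{\nu^2(\sigma+B\sin\beta)^2}{D}\right)^{1/3}.
\end{equation}
\end{theorem}

As an example, let $K^0=0$ and $\nu=1$, and suppose that
$\sigma^2+\beta^2\le D\le1$. Then $A$ lies between two positive absolute
constants times $\beta$, however small $D$ is. For fixed $\sigma$ and $\beta$,
the bound is of order $D^{1/3}$ as $D\to0$.

\begin{theorem}\label{t:weak}
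Let $K^0=0$ and $0<\beta<\pi/2$. Suppose that the empirical distribution of the
$\omega_i$ converges weakly to a probability density $g\in L^2(\mathbb R)$, and
put
\[
A_*=\frac\pi2\,\nu^2\sin2\beta\int g(\omega)^2\,d\omega .
\]
For every $\varepsilon\in(0,1)$ there is a $c=c(\varepsilon,\beta,g)>0$ such
that the following statements hold, with probability tending to one as
$N\to\infty$.

(a) If $0<D\le c$ and $\nu^4\le cD$, then $A\ge(1-\varepsilon)A_*$.

(b) If in addition $\nu\le cD^9$, then $A\le(1+\varepsilon)A_*$.
\end{theorem}

Part (b) shows that the constant in (a) cannot be improved. Part (a) allows $D$
to be much smaller than $\nu^2$, where Proposition~\ref{p:any} gives nothing of
comparable size. For the Gaussian density of width $\sigma$ used in
Ref.~\cite{AKO}, $A_*=\sqrt\pi\,\nu^2\sin2\beta/(4\sigma)$.

\subsection{Shift along the Onsager reaction term}

Suppose that during a time $T\ll N$ the vector $s(t)$ stays close to a subspace
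of $\mathbb C^N$ of dimension $O(T)$, with orthogonal projector $\Pi$. Adding
$\Pi$ to $K$ adds approximately $s_i$ to the local field of oscillator $i$.
This term has the form of an ORT, and a shift of the natural frequency cancels
its effect on the motion. Yet it raises $H$ by about $N$. The following lemma
turns this observation into a bound. It is proved in the Appendix.

Fix $B,D,\nu$ and $\beta$. For each $N$ in an infinite set, let
$\mathcal E_N\subset\{\|K\|\le B\}$ be an event determined by $K$, of
probability at least $e^{-N}$. The symbol $\EE$ now refers to $K$ conditioned
on $\mathcal E_N$ and, given $K$, to the stationary motion on $[0,T]$. We write
$o(1)$ for an error that vanishes when first $N\to\infty$ and then
$T\to\infty$.

\begin{lemma}\label{l:shift}
For each $N$, and each $T$ in an unbounded set, let $R$ be a deterministic
diagonal matrix with $0\le R\le I$. Let $\Pi$ be a random orthogonal projector
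that commutes with $R$ and has rank at most $n(T)$, independently of $N$.
Suppose that, for constants $w>0$ and $r>\delta\ge0$,
\begin{gather*}
\frac{\trc R}N\ge r-o(1),\qquad\frac{\EE\trc(R^2\Pi)}T\le w+o(1),\\
\frac1{NT}\,\EE\int_0^Ts^*R(I-\Pi)s\,dt\le\delta+o(1).
\end{gather*}
Then
\begin{equation}
\liminf_{N\to\infty}\EE u\ge\frac{\nu^2\cos\beta}2\,
\frac{(r-\delta)^2}{w+\nu^2\delta/(2D)} . \label{e:shift}
\end{equation}
\end{lemma}

\subsection{Arbitrary coupling strength}

We prove Theorem~\ref{t:glass}. Let $\mathcal E_N$ be the event that
$\|K\|\le B$ and $u<\nu^2\cos\beta/(5L)$. It suffices to derive a contradiction
from the assumption that $\mathcal E_N$ has probability at least $e^{-N}$ for
infinitely many $N$.

We first bound the speed of the motion. Let $\bar\omega$ be the mean natural
frequency, and put
\[
\tilde F_i=F_i-\bar\omega,\qquad V^2=\langle|\tilde F|^2\rangle/N,\qquad
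v=\sigma+B\sin\beta .
\]
We have $\nabla H=2\im z^K$, $\Delta H=-2H$ and $\sum_i\im z_i^K=0$.
Stationarity therefore gives
$\langle\tilde F\cdot\im z^K\rangle=D\langle H\rangle$. Moreover,
$\tilde F=\cos\beta\,\im z^K+b$, where
$b_i=\omega_i-\bar\omega+\sin\beta\,\re z_i^K$ and $|b|\le v\sqrt N$. Hence
$V^2\le DB+vV$, which implies
\begin{equation}
V^2\le2DB+v^2. \label{e:V}
\end{equation}

Take $T=n/L$ with $n$ an integer, and divide $[0,T]$ into $n$ equal intervals
with midpoints $t_k$. Let $R=I$, and let $\Pi$ project onto the complex span of
the vectors $s(t_k)$. We may then take $r=1$ and $w=L$. If $|t-t_k|=\tau$,
Eq.~(\ref{e:model}) gives
\[
\EE|(I-\Pi)s(t)|^2\le\EE\big|s(t)-e^{\ii\bar\omega(t-t_k)}s(t_k)\big|^2
\le N\big(2\tau^2\,\EE V^2+4D\tau\big).
\]
Averaging over $0\le\tau\le1/(2L)$ and using Eq.~(\ref{e:V}), we may take
\[
\delta=\frac{2DB+v^2}{6L^2}+\frac DL .
\]

Put $y=D/L\le1/4$. Since $2DB+v^2\le(\sigma+B+D)^2\le(L-3D)^2$, we have
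$\delta\le(1-3y)^2/6+y<0.27$. Since $\nu\le L/2$, $B\le L$ and
$\nu^2v^2\le DL^3$, we also have
\[
\frac{\nu^2\delta}{2D}=\frac{\nu^2B}{6L^2}+\frac{\nu^2v^2}{12DL^2}
+\frac{\nu^2}{2L}\le\frac L{24}+\frac L{12}+\frac L8=\frac L4 .
\]
Lemma~\ref{l:shift} now gives $\liminf\EE u\ge0.21\,\nu^2\cos\beta/L$. This
contradicts the definition of $\mathcal E_N$ and proves the theorem.

\subsection{Weak coupling}

We prove Theorem~\ref{t:weak}. The averages of $g$ over the cells of a fine
grid converge to $g$ in $L^2$. We can therefore choose finitely many disjoint
intervals $I_k$ of a common length $h$, and a margin $\gamma>0$, such that the
masses $p_k=\int_{I_k}g$ satisfy
\begin{equation}
\frac{\sum_kp_k^2}{h+2\gamma}\ge\Big(1-\frac\varepsilon2\Big)\int g^2 .
\label{e:bins}
\end{equation}
These choices do not depend on $\nu$ or $D$. Let $B=3\nu$, and let
$\mathcal E_N$ be the event that $\|K\|\le B$ and $A<(1-\varepsilon)A_*$.
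Suppose again that its probability is at least $e^{-N}$ for infinitely many
$N$.

Group the oscillators according to the interval $I_k$ containing $\omega_i$.
Put $R_{ii}=p_k$ in group $k$, and $R_{ii}=0$ outside the groups. For
$\lambda\in(2\pi/T)\mathbb Z$, define
\[
\hat s_i(\lambda)=T^{-1/2}\int_0^Te^{-\ii\lambda t}s_i(t)\,dt .
\]
In the coordinates of group $k$, project onto the span of the vectors
$(\hat s_i(\lambda))_{i:\,\omega_i\in I_k}$ with
$\operatorname{dist}(\lambda,I_k)\le\gamma$. There are at most
$1+T(h+2\gamma)/(2\pi)$ such vectors. Let $\Pi$ be the direct sum of these
projectors. It commutes with $R$, and we may take
\[
r=\sum_kp_k^2,\qquad w=\frac{h+2\gamma}{2\pi}\sum_kp_k^2 .
\]

To find $\delta$, we use It\^o's formula,
\[
ds_i=(\ii\omega_is_i+f_i)\,dt+\ii\sqrt{2D}\,s_i\,dW_i,\qquad
f_i=[\ii(F_i-\omega_i)-D]\,s_i ,
\]
where $\sum_i|f_i|^2\le N(B^2+D^2)$. Integration by parts gives
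\[
\ii(\lambda-\omega_i)\,\hat s_i(\lambda)=\hat f_i(\lambda)+Z_i(\lambda)
-T^{-1/2}\big(s_i(T)-s_i(0)\big),
\]
where the stochastic integral $Z_i(\lambda)$ has mean square $2D$. The sum of
$(\lambda-\omega_i)^{-2}$ over $|\lambda-\omega_i|>\gamma$ is at most
$2/\gamma^2+T/(\pi\gamma)$. By Parseval's identity,
\begin{align*}
\frac1{NT}\,\EE\int_0^Ts^*R(I-\Pi)s\,dt
&\le\frac1{NT}\sum_i\ \sum_{|\lambda-\omega_i|>\gamma}\EE|\hat s_i(\lambda)|^2\\
&\le\frac{3(9\nu^2+D^2)}{\gamma^2}+\frac{6D}{\pi\gamma}+O(T^{-1}).
\end{align*}
We take $\delta$ to be the sum of the first two terms.

Under the conditions $D\le c$ and $\nu^4\le cD$, both $\delta$ and
$\nu^2\delta/D$ tend to zero uniformly as $c\to0$. The right side of
Eq.~(\ref{e:shift}) is then asymptotic to
\[
\frac{\nu^2\cos\beta}2\,\frac{r^2}w
=\pi\nu^2\cos\beta\,\frac{\sum_kp_k^2}{h+2\gamma}.
\]
By Eq.~(\ref{e:bins}), $\liminf\EE A>(1-\varepsilon)A_*$ for small $c$. This
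contradiction proves (a).

For (b), the law of large numbers shows that $u_0$ in Proposition~\ref{p:any}
converges in probability to
\[
\nu^2\cos\beta\iint\frac{2D\,g(\omega)g(\omega')}{4D^2+(\omega-\omega')^2}\,
d\omega\,d\omega'\le\pi\nu^2\cos\beta\int g^2 .
\]
The inequality holds because the convolution kernel is positive and has
integral $\pi$. When $\|K\|\le3\nu$, the proposition gives
$|u-u_0|\le81\nu^2(3\nu/D^9)^{1/8}\le81(3c)^{1/8}\nu^2$. Taking $c$ small
proves (b).

\section{Conclusion}

We have obtained the exact range of the mean acceleration in reciprocal
networks, for every smooth coupling function that is not even. For sinusoidal
coupling with a phase bias, the acceleration is a multiple of the contraction
rate of phase space. For noisy glass oscillators we have proved lower bounds
that are independent of $N$. They require no assumption on self-averaging, on
the existence of a locked cluster, or on the distribution of the local field.

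Two questions remain. The first is the noiseless glass. At $D=0$ we have
proved only that the mean shift is nonnegative, and the bound of
Theorem~\ref{t:glass} vanishes as $D^{1/3}$. The loss comes from the part of
the trajectory that lies outside the range of $\Pi$, whose effect must be
hidden by the noise. The second is the extension of Theorems~\ref{t:glass} and
\ref{t:weak} to couplings with no Gaussian component, such as the Hebb rule
with Bernoulli dilution. For these we have only Theorem~\ref{t:range} and the
weaker bound that follows from Proposition~\ref{p:any}.

\section*{Appendix: Derivation of the shift inequality}

We prove Lemma~\ref{l:shift}. Assume that $T\ge1$, and write $\KL$ for relative
entropy.

In the first step, we introduce a forward and a backward law. Add an auxiliary
vector $\zeta\in\mathbb R^N$ to the natural frequencies, and put
$\theta=(\delta n,\zeta)$. The drift $F_\theta$ is an affine function of
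$\theta$. Let $\mu$ be the Gaussian law under which $\delta n$ is distributed
as in Eq.~(\ref{e:K}) and $\zeta$ is an independent standard Gaussian vector.
Its density is proportional to
\[
\exp\Big(-\frac{N\trc(\delta n^2)}{2\nu^2}-\frac{|\zeta|^2}2\Big).
\]

Let $P_\theta^+$ be the law on $[0,T]$ of the diffusion with drift $F_\theta$
and a uniform initial state. Let $P_\theta^-$ be the image under
$t\mapsto T-t$ of the corresponding law with drift $-F_\theta$. The law with
zero drift and a uniform initial state is invariant under this reversal.
Relative to it, Girsanov's formula gives the densities
\begin{equation}
\exp\left(\frac1{2D}\int_0^TF_\theta\circ d\phi
-\frac1{4D}\int_0^T|F_\theta|^2\,dt\pm\frac12S_T\right) \label{e:girsanov}
\end{equation}
for $P_\theta^\pm$. Here $\circ$ denotes the Stratonovich integral, which
changes sign under reversal. By Eq.~(\ref{e:H}),
$S_T=\cos\beta\int_0^Ts^*Ks\,dt$. The joint laws
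$\PP^\pm=\mu(d\theta)P_\theta^\pm$ thus satisfy
\begin{equation}
d\PP^+/d\PP^-=e^{S_T}. \label{e:ratio}
\end{equation}

In the second step, we compare these laws with the stationary motion. Define
the law $\PP$ as follows. The matrix $K$ is conditioned on $\mathcal E_N$. The
path is the stationary motion for this $K$ and the original frequencies
$\omega$. The vector $\zeta$ is independent of both, and is centered Gaussian
with covariance $I/T$. Expectation under $\PP$ extends the $\EE$ of the lemma.
The chain rule for relative entropy gives
\begin{equation}
\KL(\PP\|\PP^+)\le N+\frac N2\log T+\frac{NB}{2D}+\frac N{4D}=NT\,o(1).
\label{e:plus}
\end{equation}
The first term comes from the conditioning on $\mathcal E_N$, and the second
from the law of $\zeta$. The third comes from the initial state, by
Eq.~(\ref{e:entropy}). The fourth is $T\,\EE|\zeta|^2/(4D)$, the cost of the
difference $\zeta$ between the drifts. By Eq.~(\ref{e:ratio}) and stationarity,
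\begin{equation}
\KL(\PP\|\PP^-)=\KL(\PP\|\PP^+)+\EE S_T=NT\big(\cos\beta\,\EE u+o(1)\big).
\label{e:minus}
\end{equation}

In the third step, we condition on the path. A direction in parameter space is
a pair $\xi=(X,\chi)$, where $X$ is Hermitian with zero diagonal and
$\chi\in\mathbb R^N$. Along a fixed path, replacing $\theta$ by $\theta+\xi$
changes the drift and the contraction by
\[
F_i^\xi=\chi_i+\im\big(e^{\ii\beta}\bar s_i(Xs)_i\big),\qquad
S^\xi=\cos\beta\int_0^Ts^*Xs\,dt .
\]
The stochastic integral in Eq.~(\ref{e:girsanov}) is defined for all $\theta$
at once, by linearity in finitely many parameters. The exponent is therefore a
quadratic polynomial in $\theta$. It follows that the conditional laws of
$\theta$ under $\PP^+$ and $\PP^-$ are Gaussian, with means $m^\pm$ and with
the same precision form
\begin{equation}
Q(\xi,\xi)=\frac{N\trc X^2}{\nu^2}+|\chi|^2+\frac1{2D}\int_0^T|F^\xi|^2\,dt .
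\end{equation}
Their ratio is proportional to $e^{S_T}$. Comparing the linear terms gives
\begin{equation}
S^\xi=Q(m^+-m^-,\xi)\qquad\mbox{for every }\xi . \label{e:means}
\end{equation}

The conditional law of $\theta$ under $\PP$ need not be Gaussian. Let $m$ be
its mean, and let $k^\pm$ be its relative entropies with respect to the two
Gaussian laws. The variational formula for relative entropy, applied to linear
functions, gives $Q(m-m^\pm,m-m^\pm)\le2k^\pm$. By Eq.~(\ref{e:means}) and the
triangle inequality,
\[
S^\xi\le\sqrt{Q(\xi,\xi)}\,\big(\sqrt{2k^+}+\sqrt{2k^-}\big).
\]
This holds for all $\xi$ simultaneously, so $\xi$ may be random. The chain rule
gives $\EE k^\pm\le\KL(\PP\|\PP^\pm)$. Using the Cauchy--Schwarz inequality and
Eqs.~(\ref{e:plus}) and (\ref{e:minus}), we obtain
\begin{equation}
\frac{\EE S^\xi}{NT}\le\sqrt{\frac{\EE Q(\xi,\xi)}{NT}}\,
\Big(\sqrt{2\cos\beta\,\EE u}+o(1)\Big). \label{e:key}
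\end{equation}

In the last step, we choose $\xi$ to imitate an ORT. The matrix $Y=R\Pi$ is
Hermitian, satisfies $0\le Y\le I$, and has rank at most $n=n(T)$. Let $X$ be
its off-diagonal part, and let $\chi_i=-R_{ii}\sin\beta$. With
$s^\perp=(I-\Pi)s$, we have
\[
(Xs)_i=(R_{ii}-Y_{ii})s_i-R_{ii}s_i^\perp .
\]
The self-interaction $R_{ii}s_i$ is cancelled by $\chi_i$, which leaves
\[
F_i^\xi=-Y_{ii}\sin\beta-R_{ii}\im\big(e^{\ii\beta}\bar s_is_i^\perp\big).
\]
Since $\sum_iY_{ii}^2\le n$ and $|Rs^\perp|^2\le s^*R(I-\Pi)s$, it follows that
\[
|F^\xi|\le\sqrt n+\sqrt{s^*R(I-\Pi)s}.
\]
Moreover, $\trc X^2\le\trc(R^2\Pi)$, $|\chi|^2\le N$, and
\[
s^*Xs=\trc R-s^*R(I-\Pi)s-\trc Y,\qquad\trc Y\le n .
\]
The terms containing $n$ disappear as $N\to\infty$ at fixed $T$. The hypotheses
of the lemma therefore give
\[
\frac{\EE S^\xi}{NT}\ge(r-\delta)\cos\beta-o(1),\qquad
\frac{\EE Q(\xi,\xi)}{NT}\le\frac w{\nu^2}+\frac\delta{2D}+o(1).
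\]
We insert these estimates into Eq.~(\ref{e:key}). The quantity $\EE u$ lies in
$[0,B]$ and does not depend on $T$. Letting $N\to\infty$ along a subsequence
that realizes $\liminf\EE u$, and then letting $T\to\infty$, gives
Eq.~(\ref{e:shift}).

\begin{thebibliography}{99}

\bibitem{meunier} C. Meunier, Biol. Cybern. {\bf 67}, 155 (1992).

\bibitem{hansel} D. Hansel, G. Mato, and C. Meunier, Europhys. Lett. {\bf 23},
367 (1993).

\bibitem{SK} H. Sakaguchi and Y. Kuramoto, Prog. Theor. Phys. {\bf 76}, 576
(1986).

\bibitem{BT} B. Blasius and R. T\"onjes, Phys. Rev. Lett. {\bf 95}, 084101
(2005).

\bibitem{AKO} T. Aonishi, K. Kurata, and M. Okada, {\it Acceleration effect of
coupled oscillator systems}, Phys. Rev. E {\bf 65}, 046223 (2002),
arXiv:cond-mat/0201453.

\bibitem{ruelle} D. Ruelle, J. Stat. Phys. {\bf 85}, 1 (1996).

\bibitem{DN} D. Daems and G. Nicolis, Phys. Rev. E {\bf 59}, 4000 (1999).

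\bibitem{hanai} R. Hanai, Phys. Rev. X {\bf 14}, 011029 (2024),
arXiv:2208.08577.

\bibitem{finite} {\it Thermodynamics of finite systems with arbitrary
dynamics}, arXiv:2612.40877.

\bibitem{CG} R. Chetrite and K. Gaw\c{e}dzki, Commun. Math. Phys. {\bf 282},
469 (2008).

\bibitem{BG} G. Ben Arous and A. Guionnet, Ann. Probab. {\bf 25}, 1367 (1997).

\bibitem{petkoski} S. Petkoski, D. Iatsenko, L. Basnarkov, and A. Stefanovska,
Phys. Rev. E {\bf 87}, 032908 (2013), arXiv:1302.7164.

\bibitem{daido} H. Daido, Phys. Rev. Lett. {\bf 68}, 1073 (1992).

\bibitem{SR} J. C. Stiller and G. Radons, Phys. Rev. E {\bf 58}, 1789 (1998).

\bibitem{PRE} A. Pr\"user, S. Rosmej, and A. Engel, Phys. Rev. Lett.
{\bf 132}, 187201 (2024).

\bibitem{ikeda} H. Ikeda, {\it Solvable model of noisy coupled oscillators with
fully random interactions}, arXiv:2604.04404.

\bibitem{weissler} F. B. Weissler, J. Funct. Anal. {\bf 37}, 218 (1980).

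\bibitem{marton} K. Marton, IEEE Trans. Inf. Theory {\bf 32}, 445 (1986).

\bibitem{AGZ} G. W. Anderson, A. Guionnet, and O. Zeitouni, {\it An
Introduction to Random Matrices} (Cambridge University Press, 2010).

\end{thebibliography}

\end{document}
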